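# Interactive Coding at the Shannon Limit: A Characterization by Round Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which interactive protocols can be simulated over a noisy channel as cheaply as one-way messages. Fix any distribution on the two parties' inputs. Fix also a discrete memoryless channel of positive capacity in which some output can be caused by every input, such as a binary symmetric channel with $0<\varepsilon<1/2$. We prove that schemes with an adaptive order of speakers attain the Shannon limit if and only if a noiseless protocol attains the corresponding limit in a sublinear number of rounds. The answer is therefore the same for all such channels. The main step converts any scheme near the limit into a noiseless protocol with long messages. For independent inputs and a uniform transcript, feedback over a channel with positive transition probabilities does not change the answer.

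We also prove two worst-case results. Over the channels above, and with adaptive schemes, the protocols obeying a prescribed dependency order attain Shannon capacity exactly when the longest alternating chain is sublinear. Over every discrete memoryless channel, randomized fixed-order schemes simulate all counter-free finite-state protocols, and all monotone first-order Markovian protocols on any fixed alphabet, at every rate below capacity.

## I. Introduction

Alice holds an input $A$ and Bob holds an input $B$. A protocol tells each of them which bit to send next, given their input and the conversation so far. Over a clean link they would produce an $n$-bit transcript $T$. They have instead a noisy channel of capacity $C$, and both must still learn $T$. If $T$ is just a uniformly random message of Alice's, then $n/C+o(n)$ channel uses are necessary and sufficient. We ask when the same price suffices for a conversation.

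Schulman [4] proved that $O(n)$ channel uses always suffice. For the binary symmetric channel (BSC) with $\varepsilon\to0$, Kol and Raz [5] obtained the rate $1-O(\sqrt{h(\varepsilon)})$ for alternating protocols, where $h$ is the binary entropy. They also proved a matching converse for fixed-order simulation of certain non-alternating protocols. Haeupler [6] raised the achievable rate to $1-O(\sqrt\varepsilon)$. For every binary memoryless symmetric channel, the rate $0.0302\,C$ is achievable [8].

A second line of work restricts the protocol. Haeupler and Velingker [7] reached $1-O(h(\varepsilon))$ for protocols with long messages. Ben-Yishai, Shayevitz and Kim [1], whose paper is our starting point, reached the same order for binary first-order Markovian protocols, in which each bit is a private function of the preceding one. They ran the protocol uncoded and repaired it afterwards. They later attained $C$ itself [2]. With Oshman [3], they extended this to all two-state protocols and to almost all members of certain larger families, and found a three-state example on which their methods fail.

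The capacity-achieving schemes in [2], [3] follow one plan: reorganize the conversation into long noiseless messages, then apply block codes. It is not evident that this plan is necessary. A scheme may react to every symbol it receives, as the one in [1] does, and it may be tailored to the channel. We show that for a broad class of channels nothing else is ever needed. Whenever the Shannon limit can be attained, the conversation can be reorganized into long messages.

### A. Simulation at the Shannon Limit

Logarithms are binary. A *channel* is a discrete memoryless channel $W:\mathcal X\to\mathcal Y$ with finite alphabets and capacity $C>0$. It is *confusable* if some output $e$ satisfies
$$w:=\min_x W(e|x)>0 .$$
Examples are the BSC, the erasure channel and the Z-channel, each with nonzero noise. A channel is *positive* if all its transition probabilities are positive.

A *scheme* runs for a fixed number $N$ of slots and may use private and shared randomness. We use the adaptive model of [6], [12]. In each slot, each party chooses to transmit a symbol or to listen.

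- If exactly one transmits, the other receives the output of $W$.
- If both transmit, nothing is delivered.
- If both listen, they receive arbitrary symbols, which may depend on the past. The scheme must work whatever these are.

A scheme has *fixed order* if the speaker of each slot is set in advance, as in [1]–[3]. Our converses cover such schemes as a special case.

In a *noiseless protocol*, the next speaker is determined by the bits sent so far and by the shared randomness. A *round* is a maximal run of bits from one party.

A *task* is a sequence, indexed by $n$, of finite random inputs $(A,B)$ with an arbitrary joint law, together with a function $T=T(A,B)\in\{0,1\}^n$. An error occurs unless both parties output $T$. Put
$$H^*=H(T|A)+H(T|B).$$
Schemes with vanishing error need $NC\ge H^*-o(n)$, as shown in Section III-A. The task *attains the Shannon limit* over $W$ if it has schemes with vanishing error and $N\le H^*/C+o(n)$.

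A task has *full entropy* if $A$ and $B$ are independent and $T$ is a protocol transcript that is uniform on $\{0,1\}^n$. The inputs are then also independent given $T$, so $H^*=I(A,B;T)=n$.

The *capacity of a family* of protocols is the supremum of the rates, in transcript bits per slot, at which the error probability vanishes for the worst protocol in the family.

### B. Main Results

**Theorem 1.** *For every task, the following are equivalent in the adaptive model.*

*(i) The task attains the Shannon limit over some confusable channel.*

*(ii) It attains the Shannon limit over every channel.*

*(iii) It has noiseless protocols with vanishing error, at most $H^*+o(n)$ bits, and $o(n)$ rounds.*

Thus the same tasks attain the limit over a BSC with $\varepsilon=10^{-9}$ as over one with $\varepsilon=0.49$. The substantial implication is (i)$\Rightarrow$(iii), and it follows from a statement about arbitrary schemes.

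A party's *view* is its input together with the symbols it has received. Section II-B fixes a convention for slots in which nothing is sent to it. For a deterministic scheme with final views $U_N$ and $V_N$, define the *redundancy*
$$\Delta=NC-I(A;V_N|B)-I(B;U_N|A).$$

**Theorem 2.** *Let $W$ be confusable and let $2\le k\le N$. For every input law and every deterministic $N$-slot scheme, there is a randomized noiseless protocol in which Alice and Bob generate $U_N$ and $V_N$ with exactly the correct law given the inputs. Its number of bits $L$ and number of rounds $r$ satisfy*
$$\mathbb E(L-NC)^+ +\mathbb E\,r\;\le\; c_W\Big(\frac{N\log k}{k}+k^2\Delta+\sqrt{Nk}\Big),\tag{1}$$
*where $c_W$ depends only on $W$.*

If $\delta=(\Delta+1)/N$ is small, the choice $k\approx\delta^{-1/3}$ makes the right side $O(N\delta^{1/3}\log\frac1\delta)$. We do not claim that this exponent is optimal.

For full-entropy tasks the criterion survives the addition of feedback. In a *feedback scheme*, both parties see every channel output, and the speaker is determined by past outputs and shared randomness.

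**Theorem 3.** *For a full-entropy task, conditions (i)–(iii) are equivalent to the following.*

*(iv) There are deterministic noiseless protocols with $o(n)$ rounds whose transcript $\Pi$ determines $T$ with probability $1-o(1)$ and satisfies $H(\Pi|T)=o(n)$.*

*These conditions also hold whenever the task has feedback schemes over some positive channel with $n/C+o(n)$ slots and vanishing error.*

We next treat, in the worst case, the two kinds of restriction discussed above: on interactiveness and on memory.

A *dependency order* assigns each position $1,\dots,n$ to Alice or Bob, and specifies a partial order $\prec$ in which $j\prec i$ implies $j<i$. Its family consists of all protocols $T_i=f_i\big((T_j)_{j\prec i}\big)$, where $f_i$ is an arbitrary Boolean function known to the owner of $i$. Let $d_n$ be the greatest length of a chain whose consecutive elements have different owners.

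**Theorem 4.** *Over a confusable channel, in the adaptive model, the family defined by a sequence of dependency orders has capacity $C$ if $d_n=o(n)$. Otherwise its capacity is strictly below $C$.*

For example, $K$ unrelated alternating protocols of equal length can be run together at capacity exactly when $K\to\infty$. An interactive part occupying any fixed fraction of the transcript makes $C$ unattainable, even if the rest is one-way data. The case $K=1$ gives a strict gap for alternating protocols at every fixed noise level. It also shows that Theorem 1 needs some assumption on the channel, since the noiseless binary channel has no such gap.

A *finite-state family* is given by fixed finite sets $\mathcal S$ and $\Sigma$ with $|\Sigma|\ge2$, a public initial state, a public map $\eta:\mathcal S\times\Sigma\to\mathcal S$, and a set $\Psi$ of functions $\mathcal S\to\Sigma$. The parties alternate. The speaker at step $i$ holds some $\psi_i\in\Psi$ and sends $\tau_i=\psi_i(s_{i-1})$, and the state becomes $s_i=\eta(s_{i-1},\tau_i)$. Each step counts as $\log|\Sigma|$ transcript bits.

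Let $\mathcal M$ be the monoid generated by the *step maps* $s\mapsto\eta(s,\psi(s))$, composed from left to right. Elements $u,v$ are *$\mathcal H$-equivalent* if $u\mathcal M=v\mathcal M$ and $\mathcal Mu=\mathcal Mv$.

**Theorem 5.** *Suppose a finite-state family satisfies the following condition.*

*(R) If two words over $\Psi$ are rearrangements of each other and their products in $\mathcal M$ are $\mathcal H$-equivalent, then these products are equal.*

*Then, over every channel, randomized fixed-order schemes achieve every rate below $C$ in the worst case. Condition (R) holds in each of these cases:*

*(a) The family is counter-free, meaning that no element of $\mathcal M$ permutes a set of states nontrivially.*

*(b) Each step map is nondecreasing or nonincreasing in a fixed linear order on $\mathcal S$.*

**Corollary 1.** *For every fixed $q\ge2$, the first-order Markovian protocols over $\{1,\dots,q\}$ with nondecreasing or nonincreasing transmission functions have capacity exactly $C$.*

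Here $\mathcal S=\Sigma$ and $\eta(s,\tau)=\tau$. The upper bound holds because constant functions are allowed. Every map on two states is monotone, so case (b) contains the binary Markovian and two-state families of [1]–[3].

The closest earlier result to Theorem 2 is due to Braverman and Mao [9]. They simulate interaction over a BSC with feedback using a number of noiseless bits within a constant factor of $NC$. We need the factor to be one, and we need to remove almost all the rounds. The compression theorems of [10], [11] give sharp rates for many parallel instances, whereas we have a single instance. The standard tools we use are credited where they appear.

Section II presents the conversions between noisy and noiseless protocols. Section III proves Theorems 1 and 2, Section IV proves Theorems 3 and 4, and Section V proves Theorem 5. In Sections II–IV, the letter $c$ and the $O(\cdot)$ notation denote constants that depend only on $W$.

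## II. Coding Schemes

### A. Scheme #1: From Few Rounds to a Noisy Channel

Messages may grow too slowly for a union bound over block codes. We therefore combine block codes with backtracking, following [4], [6].

**Lemma 1.** *Let $W$ be any channel and $k\ge2$. A noiseless protocol with at most $L$ bits and at most $r\ge1$ rounds can be simulated over $W$ in*
$$L/C+O\big(rk+L\sqrt{(\log k)/k}\big)$$
*slots, with failure probability $O(1/k)$ for every pair of inputs.*

*Proof.* Cut each round into $k$-bit packets, padding the last one. This gives at most $m=\lceil L/k\rceil+r$ packets, after which the protocol continues with dummy packets from Alice. Each party keeps a list of packets, initially empty. A list determines the sender of the next packet.

We use Schulman's tree codes [4]. For every length, there is a causal encoding of ternary sequences into an alphabet of constant size with the following property. If two equally long sequences first differ at the $j$-th position from the end, then their encodings differ in at least $j/2$ of the last $j$ symbols.

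The scheme has $F=\lceil m(1+1/k)\rceil$ frames, each of which proceeds as follows.

1. Each party sends a control word in fixed slots. It contains the next tree-code symbol for the sequence of changes ($+1$, $0$ or $-1$) in the party's list length. It also contains a $\lceil2\log k\rceil$-bit hash of the list under a fresh shared random function. Each party estimates the other's list length by minimum-distance decoding of the tree code.
2. A party *advances* if the estimated length and the received hash both equal its own. It then sends or receives the next packet, as its list dictates, and appends it.
3. A party that does not advance listens during the data slots and ignores them. It deletes its last packet if its list is nonempty and at least as long as the estimate.

Control words and packets are protected by block codes with maximal error $k^{-2}$. By Feinstein's bound and Hoeffding's inequality, a frame needs $k/C+O(\sqrt{k\log k})$ slots. This gives the stated total.

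Call a frame *bad* if a control word or a length is decoded incorrectly, if different lists have the same hash, or if the parties advance with equal lists and the packet is decoded incorrectly.

A tree-code decoding error at some frame requires an interval ending there in which at least a quarter of the control words were corrupted. Selecting such intervals greedily from right to left covers all these frames by disjoint intervals. Their number is thus at most four times the number of corrupted control words. Hence the number $F_{\rm bad}$ of bad frames has mean $O(F/k^2)$.

Let $g$ be the length of the common prefix of the two lists. This prefix is correct, since each of its packets was computed by its sender from the preceding ones. Let $\Phi$ be $3g$ minus the sum of the list lengths, so that $\Phi\le g$.

In a good frame, either equal lists gain a correct packet, or a packet outside the common prefix is deleted. So $\Phi$ rises by at least $1$. In any frame it falls by at most $3$. At the end, therefore, $g\ge F-4F_{\rm bad}$. Failure requires $4F_{\rm bad}>m/k$, which has probability $O(1/k)$ by Markov's inequality. ∎

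### B. Scheme #2: From a Noisy Channel to Few Rounds

Identify inputs of $W$ that have equal rows. Let $Q$ be the capacity-achieving output distribution. It is a mixture of the rows, and $D(W(\cdot|x)\|Q)\le C$ for every $x$ [19].

Write $*$ for listening, and let $a_t,b_t\in\mathcal X\cup\{*\}$ be the actions of Alice and Bob in slot $t$. When both listen, we let them receive independent samples from $Q$. This is one of the behaviors that a scheme must tolerate. We also give each transmitting party a dummy sample from $Q$. Define
$$W_{a,b}=\begin{cases}W(\cdot|a)&\text{if }a\ne *\text{ and }b=*,\\ Q&\text{otherwise.}\end{cases}$$
Given the past, Bob obtains $Z_t\sim W_{a_t,b_t}$ and Alice independently obtains $Y_t\sim W_{b_t,a_t}$. The views are $U_t=(A,Y^t)$ and $V_t=(B,Z^t)$. For a confusable channel, $W_{a,b}(e)\ge w$ for all $a,b$.

We use the rejection sampling lemma of Harsha, Jain, McAllester and Radhakrishnan [13], a one-shot tool for reverse Shannon coding [20]. Suppose the parties share independent samples from $P_0$, and the sender knows a distribution $P$. Then one prefix-free message lets both obtain a sample with law exactly $P$. Its expected length is at most
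$$D(P\|P_0)+2\log\big(D(P\|P_0)+1\big)+O(1).\tag{2}$$

Divide the $N$ slots into consecutive windows of length $k$, the last possibly shorter. Consider a window $J$ that begins after slot $s$. Alice's *forecast* $\hat a$ is the most likely value of her action sequence $a_J$ given $U_s$. Bob's forecast $\hat b$ is defined likewise from $V_s$. Having generated $U_s$ and $V_s$, the parties proceed as follows.

1. Alice conveys to Bob a sample from $\prod_{t\in J}W_{\hat a_t,*}$, using (2) with $P_0=Q^J$ and fresh randomness. A flag bit lets her send the sample verbatim when that is shorter. Bob replaces the entries with $\hat b_t\ne*$ by private samples from $Q$. The same is done in the other direction. Each party now has *tentative* received symbols for the whole window.
2. Each party runs its strategy on its tentative symbols. It announces the first slot, if any, in which its action departs from its forecast. Let $t^*$ be the earliest slot announced. The tentative symbols before $t^*$ are accepted. If no slot is announced, all are accepted.
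3. If $t^*$ exists, the rest of the window is simulated slot by slot. Both parties announce their actions, and each privately draws its own received symbol.

This simulation is exact. Given everything before the window, the tentative symbols are independent, with laws $W_{\hat a_t,\hat b_t}$ and $W_{\hat b_t,\hat a_t}$. Whether those of slot $t$ are accepted depends only on earlier slots. When they are accepted, the true actions in slot $t$ equal the forecasts. Every slot therefore has the correct conditional law.

It remains to show that small redundancy makes Step 3 rare.

## III. Analysis of Scheme #2

Small redundancy has two consequences. First, Alice's actions can be predicted from her input and Bob's view, so they are insensitive to any single symbol she receives. Second, the symbols she receives look nearly independent to her, as for good one-way codes [14]. A function of a few independent symbols that is insensitive to each of them is nearly constant, so Alice can forecast her own actions.

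### A. Accounting for the Redundancy

Let $\gamma_t$ be the probability that both parties transmit, or both listen, in slot $t$. Put
$$\alpha_t=I(a_t;Z_t|A,V_{t-1}),\qquad \beta_t=\mathbb E\,D(P_{Y_t|U_{t-1}}\|Q).$$
Let $\alpha_t'$ and $\beta_t'$ be the same quantities with the parties exchanged, and set
$$\Delta_t=C\gamma_t+\alpha_t+\alpha'_t+\beta_t+\beta'_t .$$

**Lemma 2.** *We have $\sum_t\Delta_t\le\Delta$. Moreover, there are predictors $\phi_t=\phi_t(A,V_{t-1})$ with $\Pr(a_t\ne\phi_t)\le c\Delta_t$.*

*Proof.* Since $b_t$ is a function of $V_{t-1}$, the chain rule gives
$$\mathbb E\,D(W_{a_t,b_t}\|Q)=\alpha_t+I(A;Z_t|V_{t-1})+\beta_t'.$$
Add the corresponding identity for $Y_t$. The left sides total at most $C(1-\gamma_t)$. Summing over $t$ proves the first claim.

If $b_t\ne*$, let $\phi_t=*$. Otherwise, let $\phi_t$ be the input whose row is closest in total variation to $P_{Z_t|A,V_{t-1}}$. Let $\theta>0$ be the least distance between distinct rows.

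Suppose exactly one party transmits and the prediction is wrong. Then Alice is the transmitter, and her row is at distance at least $\theta/2$ from $P_{Z_t|A,V_{t-1}}$. Pinsker's inequality now gives
$$\Pr(a_t\ne\phi_t)\le\gamma_t+2\alpha_t/\theta^2. \qquad ∎$$

In particular, $\Delta\ge0$. If the scheme has error probability $P_e$, Fano's inequality gives $I(A;V_N|B)\ge H(T|B)-1-nP_e$, and likewise for Alice. Hence
$$0\le\Delta\le NC-H^*+2+2nP_e.\tag{3}$$
The coins of a randomized scheme can be fixed without increasing its average error. So (3) proves the lower bound stated in Section I-A.

### B. Accuracy of the Forecasts

For a window $J$, write $\Delta_J=\sum_{t\in J}\Delta_t$.

**Lemma 3.** *If $W$ is confusable, then $\Pr(a_J\ne\hat a)\le ck\Delta_J$. The same bound holds for Bob.*

*Proof.* Let $g_u(y)$ be Alice's action sequence in $J$ when $U_s=u$ and she receives $y\in\mathcal Y^J$. Its entry in slot $t$ depends only on $y_{<t}$. For $i\in J$, let $y^{(i)}$ be $y$ with $y_i$ replaced by $e$, and define
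$$E_{u,i}=\{y:\ g_u(y)\ne g_u(y^{(i)})\}.$$
Let $p$ be the probability that $a_t\neq\phi_t$ for some $t\in J$. By Lemma 2, $p\le c\Delta_J$. We first show that
$$\Pr(Y_J\in E_{U_s,i})\le p+p/w.\tag{4}$$

Condition on $U_s=u$ and on $V_s$. For $t\in J$ with $t>i$, let $\mathcal K_t$ be the set of histories $(y_{<t},z_{<t})$ within the window such that:

- all predictions in the window, up to and including slot $t$, are correct;
- $t$ is the first slot in which $g_u(y)$ and $g_u(y^{(i)})$ differ.

Map such a history to $(y^{(i)}_{<t},z_{<t})$. Both parties' actions before slot $t$ are unchanged. The predictions through slot $t$ are also unchanged, since they depend only on $A$ and Bob's view. Alice's action in slot $t$ does change. Thus the first wrong prediction along the image occurs in slot $t$.

The probability of a history is
$$\prod_{j\in J,\ j<t}W_{b_j,a_j}(y_j)\,W_{a_j,b_j}(z_j).$$
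A history in $\mathcal K_t$ and its image share every factor except the one for $y_i$. In the image that factor is at least $w$. Over all histories with the same image it sums to at most $1$. Therefore
$$\Pr(\mathcal K_t)\le w^{-1}\Pr(\text{the first wrong prediction in $J$ is in slot }t).$$
If $Y_J\in E_{u,i}$ and no prediction in $J$ is wrong, then some $\mathcal K_t$ occurs. Summing over $t$ and removing the conditioning proves (4).

We now pass to a product measure. Let $P_u$ be the law of $Y_J$ given $U_s=u$, and let $\kappa_u=D(P_u\|Q^J)$. By the chain rule,
$$\mathbb E\,\kappa_{U_s}=\sum_{t\in J}\beta_t\le\Delta_J .$$
For every event $E$,
$$\Big(\sqrt{P_u(E)}-\sqrt{Q^J(E)}\Big)^2\le\sum_y\Big(\sqrt{P_u(y)}-\sqrt{Q^J(y)}\Big)^2\le\kappa_u .$$
Consequently,
$$Q^J(E)\le2P_u(E)+2\kappa_u,\qquad P_u(E)\le2Q^J(E)+2\kappa_u.\tag{5}$$

Draw $y$ and $y'$ independently from $Q^J$, and turn $y$ into $y'$ one coordinate at a time. Each intermediate string has law $Q^J$. If $g_u$ changes when coordinate $i$ is replaced, then one of the two strings involved lies in $E_{u,i}$. Hence
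$$\Pr\big(g_u(y)\ne g_u(y')\big)\le2\sum_{i\in J}Q^J(E_{u,i}).$$
Fixing the best $y'$ gives a sequence $a^0(u)$ for which $Q^J(g_u\ne a^0(u))$ obeys the same bound. Two applications of (5) give
$$P_u\big(g_u\ne a^0(u)\big)\le8\sum_{i\in J}P_u(E_{u,i})+(8k+2)\kappa_u .$$
Average over $u$ and apply (4). The forecast $\hat a$ is at least as accurate as $a^0$, which proves the lemma. ∎

### C. Cost of the Scheme

*Proof of Theorem 2.* Exactness was shown in Section II-B. Step 3 is used in a window exactly when some simulated action differs from its forecast. By Lemma 3, this has probability at most $ck\Delta_J$.

Steps 1 and 2 take at most four rounds, and Step 3 takes at most $2k$. There are at most $2N/k$ windows, so Lemma 2 gives
$$\mathbb E\,r\le c(N/k+k^2\Delta).$$

Let $L_J$ be the number of bits spent on window $J$, and let $\mathcal F_J$ comprise the inputs and everything generated before it. Let $\chi_J$ be the number of slots in which both forecasts prescribe transmission. The two divergences in Step 1 total at most $C(|J|+\chi_J)$. By (2),
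$$\mathbb E[L_J|\mathcal F_J]\le C|J|+\xi_J,\qquad \xi_J:=C\chi_J+c\log k+ck\Pr(\text{Step 3}\mid\mathcal F_J).$$
Unless Step 3 occurs, the forecasts are the true actions. Thus
$$\mathbb E\chi_J\le\sum_{t\in J}\gamma_t+k\Pr(\text{Step 3}),$$
and so $\mathbb E\xi_J\le c(\log k+k^2\Delta_J)$.

Because of the flag bit, $L_J=O(k)$ always. The differences $L_J-\mathbb E[L_J|\mathcal F_J]$ are orthogonal, so their sum has second moment $O(Nk)$. Finally,
$$(L-NC)^+\le\sum_J\xi_J+\Big|\sum_J\big(L_J-\mathbb E[L_J|\mathcal F_J]\big)\Big|.$$
Taking expectations proves (1). ∎

*Proof of Theorem 1.* Clearly (ii) implies (i).

Assume (i). Fix the coins of the scheme and append $\lceil\sqrt n\rceil$ idle slots. Then $\sqrt n\le N=O(n)$, and $\Delta=o(n)$ by (3). Choose $k\to\infty$ with $k\le\sqrt n$ and $k^2\Delta=o(n)$. The right side of (1) is then $o(n)$.

By Markov's inequality, with probability $1-o(1)$ the noiseless protocol stays within budgets of $H^*+o(n)$ bits and $o(n)$ rounds. Stop it if it would exceed either budget. Otherwise, apply the original decoders to the generated views. This proves (iii).

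Assume (iii), with $r=o(n)$ rounds. Apply Lemma 1 with $k\to\infty$ slowly enough that $rk=o(n)$. This proves (ii). ∎

## IV. Full-Entropy Protocols

### A. Excess Information and Feedback

We use the following observation twice. Suppose the inputs are independent given a public variable $\Pi$, and both parties recover $T$ from $\Pi$ and their own input with probability $1-o(1)$. Then $\Pi$ alone determines $T$ with probability $1-o(1)$. Indeed, given $\Pi$ the two outputs are independent, so the probability that they agree is at most the probability of Alice's most likely output.

*Proof of Theorem 3.* Assume (iii), and fix the coins. The inputs remain independent given the transcript $\Pi$. The observation and Fano's inequality give $H(T|\Pi)=o(n)$. Since $H(\Pi)\le n+o(n)$,
$$H(\Pi|T)=H(\Pi)-n+H(T|\Pi)=o(n).$$
This proves (iv).

Assume (iv). Encode each round with a Shannon code for its conditional law given the earlier rounds. The total length is at most
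$$-\log P(\Pi)+o(n)\le n-\log P(\Pi|T)+o(n).$$
The term $-\log P(\Pi|T)$ is nonnegative and has mean $o(n)$. Markov's inequality and truncation give (iii).

Finally, consider a feedback scheme over a positive channel. Fix its coins, and write $X_t$ and $Y_t$ for the channel input and output. The likelihood of $Y^N$ factors into a function of $A$ and a function of $B$, so the observation applies to $Y^N$. Hence $I(T;Y^N)\ge n-o(n)$, whereas $I(A,B;Y^N)\le NC\le n+o(n)$. It follows that
$$\sum_tI(X_t;Y_t|T,Y^{t-1})=I(A,B;Y^N|T)=o(n).$$
The nearest-row argument of Lemma 2 gives predictors of $X_t$ from $(T,Y^{t-1})$ that make $o(n)$ errors in expectation.

Divide time into windows of length $k$. For a window $J$ beginning after slot $s$, define a table $G_J$. For every output string $y$ of length less than $|J|$, it lists the symbol that would be transmitted after $(Y^s,y)$. The predictors define a corresponding table $\hat G_J(T,Y^s)$.

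Let $w_0$ be the smallest entry of $W$. If the two tables differ at $y$, then with conditional probability at least $w_0^k$ the channel produces $y$ and a prediction fails. Thus
$$\sum_J\Pr(G_J\ne\hat G_J)\le w_0^{-k}\,o(n),$$
where the $o(n)$ term does not depend on $k$.

Define a noiseless protocol as follows. In each window the parties announce their parts of $G_J$, and then draw the window's outputs using shared randomness $\omega$. This takes $O(N/k+1)$ rounds and reproduces the law of $Y^N$. By Fano's inequality,
$$H(\Pi|T,\omega)\le\sum_JH(G_J|T,Y^s)\le\lceil N/k\rceil+|\mathcal Y|^k\log|\mathcal X|\cdot w_0^{-k}\,o(n).$$
Let $k\to\infty$ slowly enough that this is $o(n)$. By Markov's inequality, some fixed $\omega$ keeps both this entropy and the error probability small. This proves (iv). ∎

Positivity cannot be weakened to confusability in the last claim. Over an erasure channel with feedback, retransmission attains the limit for every full-entropy task.

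### B. A Lower Bound on Rounds

We need a pointer-chasing bound, in the tradition of [15], that applies when the number of rounds is comparable to the depth.

Label the nodes $v\in\{0,1\}^{<d}$ of a binary tree with independent uniform bits $x_v$. The levels belong alternately to Alice and Bob, whose inputs may also contain further independent data. The labels define a path $S$ by $S_i=x_{S_1\cdots S_{i-1}}$.

**Lemma 4.** *Every deterministic noiseless protocol on these inputs, with at most $r$ rounds and transcript $\Pi$, satisfies*
$$r\ge d-48H(\Pi|S)-3H(S|\Pi).$$

*Proof.* Write $\Pi=(M_1,\dots,M_r)$, padding with empty messages. The inputs remain independent given any prefix of $\Pi$ and any prefix of $S$.

Let $O_j$ be the labels of the subtree that the path avoids at step $j$. The variables $O_1,\dots,O_d,S$ are mutually independent. Therefore
$$\sum_jI(O_j;\Pi|S_{\le j})\le\sum_jI(O_j;\Pi,S)\le H(\Pi|S).\tag{6}$$

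Put $p_i(t)=\Pr(S_i=1\mid M_{\le t},S_{<i})$. Say that position $i$ is *open* at time $t$ if $p_i(t)\in[\frac14,\frac34]$.

Fix a round $t$ and a position $j$ owned by the listener of that round. Condition on a value $\rho$ of $(M_{<t},S_{<j})$. For $b\in\{0,1\}$, let $I_b$ be the mutual information between $M_t$ and the labels of the subtree rooted at $S_{<j}b$. Only the speaker's labels contribute to $I_b$. It is therefore unchanged by further conditioning on $S_j$, which is a label of the listener. With $p=p_j(t-1)$,
$$I(O_j;M_t|\rho,S_j)=pI_0+(1-p)I_1,$$
$$I(S_{>j};M_t|\rho,S_j)\le(1-p)I_0+pI_1 .$$
If $j$ is open at time $t-1$, the second quantity is at most three times the first.

Call round $t$ *premature for $i$* if some position $j<i$ owned by its listener is open at time $t-1$. This event is determined by $(M_{<t},S_{<i})$. Split it according to the first such $j$, an event determined by $(M_{<t},S_{<j})$. The chain rule, the preceding comparison and (6) give
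$$\sum_{i,t}\mathbb E\Big[\mathbf 1\{t\text{ is premature for }i\}\,D\big(p_i(t)\,\|\,p_i(t-1)\big)\Big]\le3H(\Pi|S),\tag{7}$$
where $D$ is the binary divergence.

For fixed $i$, the process $p_i(t)$ is a martingale starting at $1/2$. It moves only when the owner of $i$ speaks. Let $R_i(t)$ be the sum of its increments in premature rounds up to time $t$. This is also a martingale.

Call $i$ *bad* if $\max_t|R_i(t)|>1/4$, or if $i$ is open at time $r$. By Pinsker's inequality and (7),
$$\sum_i\mathbb E R_i(r)^2\le\tfrac32H(\Pi|S).$$
Kolmogorov's maximal inequality bounds the expected number of bad positions of the first kind by $24H(\Pi|S)$. Since $H(S|\Pi)=\sum_i\mathbb E\,h(p_i(r))$, the expected number of the second kind is at most $H(S|\Pi)/h(1/4)\le\frac32H(S|\Pi)$.

For a position $i$ that is not bad, let $t_i\in\{1,\dots,r\}$ be the first time at which it is not open. Then
$$|p_i(t_i)-\tfrac12|>\tfrac14\ge|R_i(t_i)|.$$
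So $p_i$ moves in some round $t\le t_i$ that is not premature for $i$. The owner of $i$ speaks in that round, and no earlier position of the other party is open at time $t-1$. Hence $t_j<t_i$ whenever $j<i$ have different owners and neither is bad.

Deleting one position shortens the longest alternating subsequence by at most two. Thus $r$ is at least $d$ minus twice the number of bad positions. Taking expectations completes the proof. ∎

### C. Dependency Orders

*Proof of Theorem 4.* Define the *level* of $i$ as the greatest length of an alternating chain ending at $i$. If $j\prec i$, then the level of $j$ is at most that of $i$, and it is strictly smaller when the owners differ. The parties can therefore send the transcript level by level, using $n$ bits and at most $2d_n$ rounds. If $d_n=o(n)$, Lemma 1 achieves every rate below $C$ in the worst case.

For the converse, draw all truth tables $f_i$ independently and uniformly. This is a full-entropy task, so the capacity is at most $C$. Suppose it equals $C$. A diagonal choice of schemes then attains the Shannon limit for this task. Theorems 1 and 3, with Fano's inequality, give a deterministic protocol with $o(n)$ rounds and
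$$H(\Pi|T)+H(T|\Pi)=o(n).$$

Take an alternating chain of length $d_n$. Let $S$ be the transcript bits on this chain, and let $\Gamma$ be the truth tables off it. Given $\Gamma$, each of $S$ and $T$ determines the other. Conditioning does not increase entropy, so for some fixed value of $\Gamma$ we have $H(\Pi|S)+H(S|\Pi)=o(n)$.

With $\Gamma$ fixed, the argument of the $j$-th chain function is determined by $S_{<j}$. By transitivity it also contains $S_{<j}$, so distinct prefixes address distinct entries of the truth table. These entries label a tree as in Lemma 4. That lemma gives $d_n=o(n)$. ∎

## V. Finite-State Protocols

The vertical simulation of [2], [3] cuts the protocol into blocks, finds the initial state of each, and runs the blocks side by side. Its lookahead step must compute the final state of a block with sublinear communication.

This is impossible already for nondecreasing maps on $\{0,1,2\}$. Let Alice's maps send $(0,1,2)$ to $(x_i,1,2)$, and let Bob's send $(0,1,2)$ to $(0,2y_i,2)$. Starting from $0$, the final state is $2$ exactly when $x_i=y_i=1$ for some $i$. This is set disjointness, which needs linear communication even with randomness [18]. A three-state obstruction to the method was already found in [3].

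We avoid the obstruction by guessing the initial states, with a block length chosen at random from many scales. At most scales, most guesses are right. The use of ideals and letter counts to determine a product is related to the protocols of Tesson and Thérien [16].

### A. Scheme #3: Guessing at a Random Scale

Constants in this section may depend on the family. Let $K=\lceil\log^2n\rceil$ and $\ell_j=2K^{2j+1}$. Let $\Lambda$ be the largest integer with $\ell_\Lambda\le\sqrt n$, so that $\Lambda\to\infty$.

The parties jointly choose $j$ uniformly from $\{1,\dots,\Lambda\}$, and then an offset uniformly modulo $\ell_j$. This divides the $n$ steps into windows of length $\ell_j$. At most $2\sqrt n$ steps are left over at the two ends, and the functions of these steps are simply exchanged.

Each window consists of $K$ blocks of length $m=K\ell_{j-1}$. Its *margins* are its first $\ell_{j-1}$ steps and the last $\ell_{j-1}$ steps of each block. Windows are processed in order, so the true state $s$ at the start of the current window is known. We first describe the processing over a noiseless link.

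1. The parties exchange all their functions in the margins. For each block, they also report how often they use each $\psi\in\Psi$. This costs $O(\ell_j/K)$ bits.
2. For $1\le b<K$, let $u_0\in\mathcal M$ be the product over the first margin, and let $u_b$ be the product over the margin that ends block $b$. The parties find the lexicographically first word that has the letter counts of the first $b$ blocks and whose product $v$ satisfies
$$v\mathcal M=u_0\mathcal M,\qquad \mathcal Mv=\mathcal Mu_b.\tag{8}$$
They guess that block $b+1$ starts in state $sv$. If no such word exists, they use a fixed default guess. Block $1$ starts in state $s$.
3. They run all $K$ blocks side by side from the guessed states. Since $m$ is even, this takes $m$ alternating packets of $K$ symbols each.
4. They inspect the blocks from left to right, each time knowing the true initial state. If it differs from the guess, they exchange all functions of that block and recompute it. This costs $O(m)$ bits.

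The procedure always produces the correct transcript. Only its length is random.

### B. Analysis of Scheme #3

We use two standard facts about finite monoids [17].

- *Stability.* Suppose $\mathcal Mu\mathcal M=\mathcal Mv\mathcal M$. If $v\in u\mathcal M$, then $v\mathcal M=u\mathcal M$. If $v\in\mathcal Mu$, then $\mathcal Mv=\mathcal Mu$.
- A transformation monoid is counter-free exactly when its $\mathcal H$-classes are singletons.

*Proof of Theorem 5.* Define the *size* of an interval of steps as $|\mathcal Mu\mathcal M|$, where $u$ is its product. Enlarging an interval can only shrink this ideal. Call a margin *typical* if it has the same size as its window.

Suppose the first margin and the margin ending block $b$ are both typical. Let $u$ be the true product over the first $b$ blocks. This interval contains both margins and lies inside the window. Hence $u_0$, $u_b$ and $u$ generate the same two-sided ideal.

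By stability, $u$ satisfies (8), so the search in Step 2 succeeds. The word found is a rearrangement of the true word, and its product is $\mathcal H$-equivalent to $u$. By (R), the guess is correct.

It remains to count atypical margins. Fix any protocol in the family. For the analysis only, extend its sequence of functions periodically. Let $\sigma_j$ be the average size of the $n$ cyclic intervals of length $\ell_j$. Then
$$|\mathcal M|\ge\sigma_0\ge\sigma_1\ge\dots\ge\sigma_\Lambda\ge1 .$$

Fix $j$ and the relative position of a margin in its window. The size of the margin minus the size of the window is a nonnegative integer. Its average over the $n$ starting points of the window is $\sigma_{j-1}-\sigma_j$. So at most $n(\sigma_{j-1}-\sigma_j)$ starting points make this margin atypical.

Each starting point is used with probability at most $1/\ell_j$, and each guess relies on two margins. Given $j$, the expected total length of the wrongly guessed blocks is therefore at most
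$$m\cdot K\cdot\frac{2n(\sigma_{j-1}-\sigma_j)}{\ell_j}=2n(\sigma_{j-1}-\sigma_j).$$
The average over $j$ telescopes to at most $2n|\mathcal M|/\Lambda$. With probability $1-O(\Lambda^{-1/2})$, these blocks thus have total length at most $n/\sqrt\Lambda$. This bound is uniform over the family.

Arrange all communication in strictly alternating packets of $K$ symbols from $\Sigma$. Padding changes the costs of Steps 1 and 4 by at most a constant factor, and adds $O(1)$ packets per window to Step 3. A fixed budget of $(1+o(1))n/K$ packets therefore suffices with probability $1-o(1)$.

Protect each packet with a block code of any fixed rate below $C$. Its maximal error probability is $e^{-\Omega(K)}$ [19]. Since $K\ge\log^2n$, all packets are decoded correctly with probability $1-o(1)$. The order of speakers is fixed, and every rate below $C$ is achieved.

We finally verify (R) in the two stated cases. In case (a), $\mathcal H$-equivalent elements are equal.

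In case (b), every product of step maps is monotone. Two $\mathcal H$-equivalent maps have the same image and the same partition of $\mathcal S$ into preimages. If they are constant, they are therefore equal. A nonconstant monotone map is determined by its image, its partition and its direction. A word with a nonconstant product contains no constant step map, so its direction is given by the parity of its number of nonincreasing step maps. Rearrangement preserves this parity, which proves (R). ∎
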